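\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lop}{\mathsf{L}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Was}{\mathcal{W}_2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
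\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Short-Time Gradient Flow from Polynomially Many Samples\\ on Unknown Smooth Images of Positively Curved Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimization over a $d$-dimensional manifold $\M\subset\R^D$ that is known only through samples is usually based on local fits, which need a number of samples exponential in $d$. We show that polynomially many samples suffice to recover the Riemannian gradient, and to follow its flow for a short time, in a nonparametric class of problems. The sampling law is the image, under an unknown diffeomorphism, of an unknown weighted manifold with positive Ricci curvature of order $d$, such as a sphere. The manifolds, the diffeomorphism, the weight and the cost satisfy dimension-free bounds on $32k+5$ derivatives. From $d^{\,\mathrm{poly}(1/\eps)}$ samples, whatever $D$ is, we construct a surrogate problem whose gradient flow from a random point has the same first $k$ derivatives as the true flow, up to $\eps$ in root mean square. The true flow can then be followed to time $s\le1$ with error $O(s^{k+1}+\eps)$. If the mean squared gradient is bounded below and $s$ is small, the point being approximated is, with high probability, among the best $e^{-cs^2d}$ fraction of $\M$. When the bounds on the higher derivatives are large enough in terms of $s$, no method with fewer than $e^{cs^2d}$ samples improves on the order $s^{k+1}$. Without the curvature assumption, even the gradient requires exponentially many samples. The results concern the number of samples only: the surrogate is found by exhaustive search.
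\end{abstract}

\section{Introduction}

In data-driven design and control, the feasible set is often described by examples rather than by equations. A standard model is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\M}f(x),
\end{equation}
where $\M$ is an unknown closed $d$-dimensional submanifold of $\R^D$, and the data are $n$ points of $\M$ together with their costs. Riemannian optimization \cite{AMS,Boumal} cannot be applied directly, because it needs tangent spaces and a way to move along $\M$.

Shustin, Avron and Sober \cite{SAS} showed how to recover these components from the data. They fit local polynomials by the moving least-squares method of \cite{SL}, and optimize over the resulting surrogate manifold. Their guarantees hold once the fill distance $h$ of the sample is small, which takes on the order of $h^{-d}$ points. Their experiment on a five-dimensional Stiefel manifold already uses $10^5$ samples.

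In this paper we ask what remains possible when $d$ is large and $n$ is polynomial in $d$. Two obstacles appear. First, there is nothing to fit locally: on the unit sphere, polynomially many random points are nearly orthogonal to each other. Second, by concentration of measure, a descent step of fixed length leads into a region of exponentially small probability, which contains no sample at all.

We show that both obstacles can be overcome for smooth images of positively curved manifolds (Assumption \ref{ass:inst}). The method compares the data with a candidate manifold through \emph{tilts} $\mu_w\propto e^{-dw}\mu$ of the sampling law $\mu$. Moving the points of $\M$ along a smooth tangent field turns $\mu$ into a tilt, so the tilts record the directions in which one can move. A tilt of fixed size is typically almost singular with respect to $\mu$. However, positive curvature makes its averages depend smoothly on $w$, uniformly in $d$, and so they can be extrapolated from tilts of size $1/d$, which are visible in the data. Positive curvature also reduces the pairs of tilts and test functions that must be checked to a family of size $\exp(\mathrm{poly}(d))$. We prove that any candidate passing these checks has nearly the right gradient flow.

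\begin{rem}[Scope]
We do not give an efficient algorithm. The exponent of $d$ in our bound is a power of $1/\eps$, so the bound improves on local fitting only when $d$ is large compared with that power. The sample locations are exact, while the cost values may carry bounded noise. Errors are measured in mean square over a starting point drawn from $\mu$.
\end{rem}

\subsection{Contributions}
Fix $k\geq1$. The first two results below hold under Assumptions \ref{ass:inst} and \ref{ass:samples}, which include the curvature condition and a bound $L$ on $32k+5$ derivatives. Their constants depend only on $k$ and $L$.
\begin{itemize}
\item With $d^{\,\eps^{-C}}$ samples, independently of $D$, we recover the first $k$ time derivatives of the gradient flow at a random point to accuracy $\eps$ (Theorem \ref{thm:main}). The first derivative is minus the Riemannian gradient. One surrogate manifold serves all smooth ambient costs simultaneously.
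\item We follow the flow to time $s\le1$ with error $\Lambda s^{k+1}/(k+1)!+3\eps$, where $\Lambda$ bounds its derivative of order $k+1$ (Corollary \ref{cor:track}). If the mean squared gradient is $\sigma^2$ and $s\le c\sigma^2$, the flow reaches a cost that random search attains only after about $e^{c\sigma^4s^2d}$ or more draws (Corollary \ref{cor:quantile}).
\item For bounded $\Lambda$, $s\le1/4$, and $L$ large enough in terms of $s$, the error $s^{k+1}$ is unavoidable for all sample sizes up to $e^{s^2d/32}/12$ (Theorem \ref{thm:lower}). In this class the best possible error therefore has the same order from polynomial to exponential sample sizes.
\item The curvature condition cannot be deleted, and the exponent of $d$ must grow as $\eps\to0$ (Theorem \ref{thm:needed}).
\end{itemize}

\subsection{Related Work}

\paragraph{Optimization on Unknown Manifolds.}
The closest work is \cite{SAS}, whose problem and surrogate approach we adopt. Hauptmann, Korolev and Thorpe \cite{HKT} run gradient descent on a point cloud using local principal components. McPherson and Maggioni \cite{MM} compute Fr\'echet means to accuracy $O(1/T)$ from $\widetilde O(T^{4d+3})$ adaptively placed samples. Kharitenko et al.\ \cite{KSDHD} replace the samples by a score function, which they assume to be uniformly accurate near $\M$. They observe in experiments that one can reach costs well below those in the training set. Yuan et al.\ \cite{Yuan} prove improvement guarantees for data on a linear subspace. We know of no earlier guarantee for Problem \eqref{eq:problem} with polynomially many samples in $d$ over a nonparametric class of curved manifolds of finite smoothness.

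\paragraph{Manifold Learning and High-Dimensional Regression.}
For fixed $d$, tangent spaces of a $C^p$ manifold have minimax rate $n^{-(p-1)/d}$ up to logarithms \cite{AL}. Our results address the other regime, in which the accuracy is fixed and $d$ grows. Kiani, Wang and Weber \cite{KWW} learn on positively curved manifolds through a net of samples, with $d$ fixed. Bizeul and Klartag \cite{BK} show that Lipschitz functions of a Gaussian vector have polynomial $L^2$ entropy at fixed accuracy, and can be learned from polynomially many samples. Lemma \ref{lem:gauss} carries this phenomenon to manifolds. It must then be combined with further arguments, since here the domain is unknown, and we need its derivatives and its continuation away from the data.

\paragraph{Techniques.}
Selecting a model by finitely many tests goes back to Yatracos \cite{Yat}. Deducing low-degree approximation from noise stability is standard in learning theory \cite{KOS}. Extrapolation from weak tilts is in the spirit of Barvinok's interpolation method \cite{Bar}. Direct importance sampling would cost the exponential of the relative entropy \cite{CD}. We differentiate tilted averages by the covariance representation of Helffer and Sj\"ostrand \cite{HS}. Derivative bounds for the Poisson equation through couplings are known as Stein factors \cite{MG,LLBF}, and Lemma \ref{lem:poisson} is a version of them for arbitrary order with dimension-free constants.

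\section{Preliminaries}

In this section we fix the notation and the model. Throughout, $k\ge1$ and $L\ge1$ are fixed, $d\geq2$, and
\[
m\coloneqq32k,\qquad K\coloneqq m+5 .
\]
Unless stated otherwise, the constants $C,c>0$, and those in $O(\cdot)$, depend only on $k$ and $L$. We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear map, $\mu(\varphi)$ for $\int\varphi\,d\mu$, and $\Was$ for the quadratic Wasserstein distance. Manifolds, potentials and test functions are $C^\infty$. For a map $\varphi$ on a Euclidean space we set $\|\varphi\|_j\coloneqq\max_{0\le i\le j}\sup\|\D^i\varphi\|$.

\subsection{Riemannian Geometry with Dimension-Free Bounds}

Let $\M$ be a closed connected $d$-dimensional submanifold of a Euclidean space, and let $\pi$ be the nearest-point projection onto it. At $x\in\M$, the map $\D\pi(x)$ is the orthogonal projection onto $T_x\M$. The restriction of $\D^2\pi(x)$ to tangent vectors is the second fundamental form $\II$. For a map $h$ defined on $\M$ we set
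\[
[h]_j\coloneqq\max_{1\le i\le j}\ \sup_{x\in\M}\|\D^i(h\circ\pi)(x)\|,\qquad |h|_j\coloneqq\sup_\M\|h\|+[h]_j .
\]

\begin{defn}[Regularity]
The manifold $\M$ is \emph{regular} if it lies in the ball of radius $L$ about the origin, its reach is at least $1/L$, and $\|\D^i\pi\|\le L$ for $1\le i\le K$ at all points at distance less than $1/L$ from $\M$. A map $h$ on $\M$ is \emph{regular} if $|h|_K\le L$.
\end{defn}

We use three elementary facts about regular manifolds.
\begin{enumerate}
\item[(R1)] In operator norms, the constants in the chain and product rules do not depend on the dimensions. Thus $|\varphi|_j\le C\|\varphi\|_j$ for ambient $\varphi$ and $j\le K$. Conversely, fix a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$, and put $\chi=\chi_0(L^2\dist(\cdot,\M)^2)$. The extension $\bar h\coloneqq\chi\cdot(h\circ\pi)$ satisfies $\|\bar h\|_j\le C|h|_j$, because $h\circ\pi=(h\circ\pi)\circ\pi$. For scalar $h$, the Riemannian gradient $\grad h$ equals $\nabla\bar h$ on $\M$.
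\item[(R2)] By polarization, $[h]_j$ is at most $C$ times the supremum of $\|\partial_s^ih(\pi(x+s\xi))|_{s=0}\|$ over $1\le i\le j$, $x\in\M$ and $\|\xi\|=1$.
\item[(R3)] If $B$ is a field of bilinear maps and $j<K$, then $|\frac1d\sum_aB(E_a,E_a)|_j\le C|B|_j$, where $(E_a)$ is an orthonormal tangent frame. To see this, take the frame parallel along a curve $\zeta$ from (R2). Then $E_a'=\D^2\pi(\zeta)[\zeta',E_a]$, so the first $j$ derivatives of each summand are $O(|B|_j)$.
\end{enumerate}

The \emph{gradient flow} of $f:\M\to\R$ from $x$ is the curve $\gamma_x$ with $\gamma_x(0)=x$ and $\gamma_x'=-\grad f(\gamma_x)$.

\subsection{The Sampling Model and Its Tilts}

\begin{assumption}[Instances]\label{ass:inst}
An \emph{instance} consists of:
\begin{enumerate}
\item A regular $d$-dimensional manifold $\Z$, in a Euclidean space of any dimension, and a regular function $V:\Z\to\R$, such that
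\begin{equation}\label{eq:curv}
\tfrac1d\Ric_\Z+\Hess V\ \geq\ 1/L .
\end{equation}
\item A regular manifold $\M\subset\R^D$ and a diffeomorphism $G:\Z\to\M$, with $G$ and $G^{-1}$ regular.
\item A regular cost $f:\M\to\R$.
\end{enumerate}
Its \emph{sampling law} $\mu$ is the image under $G$ of the probability measure proportional to $e^{-dV}\mathrm{vol}_\Z$.
\end{assumption}

\begin{assumption}[Samples]\label{ass:samples}
We know $d,k,L$, and observe $n$ independent identically distributed pairs $(x_i,y_i)$ with $x_i\sim\mu$, $\E[y_i\mid x_i]=f(x_i)$ and $|y_i|\le2L$. None of $\Z,V,G,\M,f$ is known.
\end{assumption}

Taking $\Z$ to be the unit sphere and $V=0$ gives a generative model with a spherical latent variable and an arbitrary regular embedding as generator. Here $\M$ itself may have curvature of either sign. Taking $G$ to be the identity and $V=0$ gives uniform samples from any regular manifold with $\Ric\ge d/L$. This includes large Stiefel manifolds with a fixed number of columns (Appendix \ref{app:examples}).

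\begin{defn}[Tilt]
For smooth $w:\R^D\to\R$, the \emph{tilt} of $\mu$ by $w$ is $\mu_w\coloneqq e^{-dw}\mu/\mu(e^{-dw})$.
\end{defn}

The tilt $\mu_w$ is obtained by replacing $V$ with $W=V+w\circ G$. We fix a constant $r_0\in(0,1/m]$ such that $\|w\|_{m+1}\le mr_0$ implies
\begin{equation}\label{eq:W}
|W|_{m+1}\le C,\qquad \tfrac1d\Ric_\Z+\Hess W\ \ge\ \kappa\coloneqq1/(2L).
\end{equation}
We call $w$ and $\mu_w$ \emph{admissible} if $\|w\|_{m+1}\le r_0$. Since $G$ is Lipschitz, Lemma \ref{lem:BE} gives, for admissible $w$ and $w'$,
\begin{equation}\label{eq:stab}
\Was(\mu_w,\mu_{w'})\le C\,\|\grad(w-w')\|_{L^2(\mu_w)} .
\end{equation}
Finally, we write $\Lop_W\coloneqq\frac1d\Delta-\langle\grad W,\grad\,\cdot\,\rangle$ for the diffusion operator on $\Z$ that is symmetric with respect to $e^{-dW}\mathrm{vol}_\Z$.

\section{Tilt Matching Riemannian Optimization}

In this section we construct the surrogate. We need a way to evaluate averages under a tilt that the data do not reach, and a small family of test functions.

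\subsection{The Components and the Algorithm}

The first component rests on the following estimate, which is proved in Appendix \ref{app:poisson}.

\begin{lemma}[Poisson equation]\label{lem:poisson}
Let $\Z$ be regular and let $W$ satisfy Eq.~\eqref{eq:W}. If $u,h$ are smooth and $\Lop_Wu+h$ is constant, then $[u]_j\le C[h]_j$ for $1\le j\le m$.
\end{lemma}

\begin{lemma}[Extrapolation of tilts]\label{lem:extra}
There are numbers $\ell_0,\dots,\ell_{m-1}$, depending only on $d$ and $m$, with $\sum_a|\ell_a|\le Cd^m$, such that for every instance, every admissible $w$ and every $\varphi:\M\to\R$,
\[
\Big|\mu_w(\varphi)-\sum_{a=0}^{m-1}\ell_a\,\frac{\mu(\varphi e^{-aw})}{\mu(e^{-aw})}\Big|\le C\,|\varphi|_m\,\|w\|_{m+1}^m .
\]
\end{lemma}

\begin{proof}
We may assume $r\coloneqq\|w\|_{m+1}>0$. Put $\omega=(w\circ G)/r$. For $0\le s\le mr$, let $\nu_s$ be the probability measure on $\Z$ proportional to $e^{-d(V+s\omega)}\mathrm{vol}_\Z$, and let $u_s$ solve $-\Lop_{V+s\omega}u_s=\omega-\nu_s(\omega)$ with $\nu_s(u_s)=0$. By elliptic regularity on the closed manifold $\Z$, the function $u_s$ is jointly smooth in $s$ and the point. Differentiating its equation $l\geq1$ times gives
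\[
-\Lop_{V+s\omega}\,\partial_s^lu_s=-l\,\langle\grad\omega,\grad\partial_s^{l-1}u_s\rangle+\text{constant}.
\]
Lemma \ref{lem:poisson} and induction on $l$ show that $[\partial_s^lu_s]_{m-l}\le C$ for $0\le l<m$.

Let $U_l$ denote differentiation along $\grad\partial_s^lu_s$. For a smooth family $h_s$, integration by parts gives
\[
\partial_s\big(\nu_s(h_s)\big)=\nu_s(\partial_sh_s)-d\cdot\mathrm{Cov}_{\nu_s}(h_s,\omega)=\nu_s\big((\partial_s-U_0)h_s\big).
\]
Hence $g(s)\coloneqq\nu_s(\varphi\circ G)$ satisfies $g^{(m)}(s)=\nu_s((\partial_s-U_0)^m(\varphi\circ G))$. The integrand is a bounded combination of terms $U_{l_1}\cdots U_{l_p}(\varphi\circ G)$ with $p+\sum_i l_i=m$. Such a term involves at most $p\le m-l_i$ spatial derivatives of $\partial_s^{l_i}u_s$. Therefore $|g^{(m)}|\le C|\varphi|_m$.

Interpolate $g$ at the nodes $ar/d$, $0\le a<m$, and evaluate the interpolant at $r$. The error is at most $C|\varphi|_mr^m$, and the Lagrange weights are $\ell_a=\prod_{b\ne a}(d-b)/(a-b)$. Finally, $g(r)=\mu_w(\varphi)$ and $g(ar/d)=\mu(\varphi e^{-aw})/\mu(e^{-aw})$.
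\end{proof}

The second component rests on the next lemma, which is proved in Appendix \ref{app:gauss}.

\begin{lemma}[Approximation by Gaussian polynomials]\label{lem:gauss}
Let $0<\eta\le\frac12$. There are a standard Gaussian vector $Z$ and a linear space $\Hs$ of polynomials in $Z$, of dimension $H\le d^{\,\eta^{-C}}$, which depend only on $k,L,d,\eta$ and have the following property. For every admissible tilt $\nu$ of every instance there is a function $Y_\nu$ of $Z$, with values in $\R^D$, such that:
\begin{enumerate}
\item $\|Y_\nu\|\le L$ and $\Was(\mathrm{law}(Y_\nu),\nu)\le\eta$.
\item For every $1$-Lipschitz map $h$ from $\R^D$ to a Euclidean space $E$, the vector $h(Y_\nu)$ is within $\eta$ of $\Hs\otimes E$ in $L^2$.
\end{enumerate}
\end{lemma}

For a subspace $S\subset\R^D$ with orthogonal projection $\Pi$, let
\[
\mathcal{B}(S)\coloneqq\{\varphi:\R^D\to\R\ :\ \|\varphi\|_{m+1}\le1,\ \varphi=\varphi\circ\Pi\},\qquad J\varphi\coloneqq(\varphi,\nabla\varphi).
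\]

\begin{lemma}[Test functions]\label{lem:net}
There is a set $\F\subset\mathcal{B}(S)$ with $\log|\F|\le C(1+\dim S)H\log(1/\eta)$ and the following property. For any admissible tilts $\nu,\nu'$ of any two instances in $\R^D$, and any $\varphi\in\mathcal{B}(S)$, some $\varphi_*\in\F$ satisfies
\[
\|J\varphi-J\varphi_*\|_{L^2(\nu)}+\|J\varphi-J\varphi_*\|_{L^2(\nu')}\le C\eta .
\]
\end{lemma}

\begin{proof}
The map $J\varphi$ is bounded by $2$, takes values in $\R\times S$, and is a $2$-Lipschitz function of $\Pi x$. To each triple $(\nu,\nu',\varphi)$ attach the random vector
\[
\big(\Pi Y_\nu,\ J\varphi(Y_\nu),\ \Pi Y_{\nu'},\ J\varphi(Y_{\nu'})\big).
\]
By Lemma \ref{lem:gauss}, all these vectors lie within $C\eta$ of a ball of radius $C$ in one subspace of $L^2$, of dimension $p=(4\dim S+2)H$. We can therefore split the triples into at most $(C/\eta)^p$ groups of $L^2$ diameter at most $C\eta$. Choose one triple in each group, and let $\F$ consist of their third entries. If $(\nu_*,\nu_*',\varphi_*)$ is chosen from the group of $(\nu,\nu',\varphi)$, then
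\[
\|J\varphi(Y_\nu)-J\varphi_*(Y_\nu)\|_{L^2}\le\|J\varphi(Y_\nu)-J\varphi_*(Y_{\nu_*})\|_{L^2}+2\|\Pi Y_{\nu_*}-\Pi Y_\nu\|_{L^2}\le C\eta .
\]
Replacing the law of $Y_\nu$ by $\nu$ adds at most $4\eta$. The same argument applies to $\nu'$.
\end{proof}

\begin{algorithm}[tb]
\caption{Tilt matching}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} samples $(x_i,y_i)_{i\le n}$, the parameters $d,k,L$, a scale $t\in(0,\frac12]$, and $n_1<n$.
\STATE \textbf{Set} $\eta=t^m$ and $\delta=\eta^2/(Hd^{2m})$, with $H$ from Lemma \ref{lem:gauss}.
\STATE \textbf{Compute} $\widehat\Sigma=\frac1{n_1}\sum_{i\le n_1}x_ix_i^\top$, its range $S$, and the set $\F$ of Lemma \ref{lem:net}.
\STATE \textbf{Average} over the remaining samples the statistics $\varphi(x)e^{-\lambda w(x)}$ and $y\,e^{-\lambda w(x)}$, for all $\varphi\in\F\cup\{1\}$, $w\in\F$ and $\lambda\in\{0,t,2t,\dots\}\cap[0,1]$.
\STATE \textbf{Return} the manifold $\widehat\M$ and the cost $\widehat f$ of an instance that fits (Definition \ref{def:fit}), if there is one.
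\end{algorithmic}
\end{algorithm}

The procedure is summarized in Algorithm \ref{alg}.

\begin{defn}[Fitting instance]\label{def:fit}
An instance \emph{fits} if $\|\mu(xx^\top)-\widehat\Sigma\|\le\delta$, and the expectation of each statistic of Algorithm \ref{alg}, with $x\sim\mu$ and $y=f(x)$, is within $\delta$ of its empirical average.
\end{defn}

\begin{lemma}[Sample size]\label{lem:size}
Let Assumptions \ref{ass:inst} and \ref{ass:samples} hold, and let $0<\alpha<1$. If $n_1=\lceil C\delta^{-2}\log(2/\alpha)\rceil$ and $n\ge d^{\,t^{-C}}\log(2/\alpha)$, then with probability at least $1-\alpha$ the true instance fits, even with $\delta/2$ in place of $\delta$.
\end{lemma}

\begin{proof}
The Frobenius norm of $\widehat\Sigma-\mu(xx^\top)$ has expectation at most $L^2/\sqrt{n_1}$. Changing one sample changes it by at most $2L^2/n_1$. By McDiarmid's inequality it is at most $\delta/2$ with probability at least $1-\alpha/2$.

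Now condition on the first $n_1$ samples. There are at most $C|\F|^2/t$ statistics, each bounded by $C$. By Hoeffding's inequality, $C\delta^{-2}(\log|\F|+\log(2/(t\alpha)))$ further samples estimate all of them within $\delta/2$ with probability at least $1-\alpha/2$. Since $\dim S\le n_1$ and $H\le d^{\,t^{-C}}$, the total has the stated form.
\end{proof}

\begin{rem}[Measurability]
The class of instances is invariant under orthogonal maps. We may thus fix $\F$ for coordinate subspaces, and move it to $S$ by a measurably chosen orthogonal map. We may also return the first fitting member of a fixed sequence of instances whose laws of $(x,f(x))$ are weakly dense. The slack in Lemma \ref{lem:size} ensures that such a member exists.
\end{rem}

\section{Convergence Analysis of the Tilt Matching Algorithm}

In this section we first compare two arbitrary fitting instances by a deterministic argument. We then draw the consequences for Algorithm \ref{alg}.

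\subsection{Analysis for a Generic Fitting Instance}

We keep the notation of Algorithm \ref{alg}, and write $\Pi^\perp=I-\Pi$. Several bounds below have a left side that is at most $C$ and a right side of the form $C(t+\|w\|_j)^p$. In proving them we may assume that $t+\|w\|_j\le r_0$.

\begin{lemma}[Flows are tilts]\label{lem:flow}
Consider any instance. Let $1\le j\le m+3$, and let $v$ be a tangent field on $\M$ with $|v|_{j+1}\le C$ and flow $\Phi_s$.
\begin{enumerate}
\item For $0\le s\le1$, the image of $\mu_w$ under $\Phi_s$ is a tilt $\mu_{w_s}$ with $\|w_s\|_j\le C(\|w\|_j+s)$.
\item Let $p\ge1$ and $|\psi|_2\le C$. If $|\mu_w(\psi)|\le C(t+\|w\|_j)^{2p}$ for all $w$, then $|\mu_w(\langle v,\grad\psi\rangle)|\le C(t+\|w\|_j)^{p}$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_0$ be the pullback of $v$ to $\Z$, and let $\Phi^0_s$ be its flow. Since $j+2\le K$, we have $|v_0|_{j+1}\le C$. Gronwall's inequality for the extension $\bar v_0$ gives $|\Phi^0_s|_j\le C$ for $|s|\le1$. By Liouville's formula for the Jacobian, the image of $\mu_w$ is the tilt by the function $w_s$ given on $\M$ by
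\[
w_s\circ G=w\circ G\circ\Phi^0_{-s}+\int_0^s\Big(\frac{\dv v_0}{d}-\langle v_0,\grad V\rangle\Big)\circ\Phi^0_{-\tau}\,d\tau .
\]
By (R3), $|\dv v_0/d|_j\le C$. Extending $w_s$ by (R1) proves the first claim.

For the second claim, let $r=t+\|w\|_j\le1$ and $g(s)=\mu_w(\psi\circ\Phi_s)=\mu_{w_s}(\psi)$. Then $|g|\le Cr^{2p}$ on $[0,r]$, and $|g''|\le C$. The difference quotient with step $r^p\le r$ gives $|g'(0)|\le Cr^p$.
\end{proof}

The next lemma removes the dependence on $D$.

\begin{lemma}[Tilts stay near the span of the data]\label{lem:span}
For a fitting instance and all $w$,
\[
\mu_w(\|\Pi^\perp x\|^2)\le C(t+\|w\|_{m+1})^m .
\]
\end{lemma}

\begin{proof}
We may assume that $w$ is admissible. An element of $\Hs\otimes\R^D$ takes values in a subspace of dimension at most $H$. So Lemma \ref{lem:gauss}, with $h$ the identity, yields an orthogonal projection $Q$ of rank at most $H$ such that $\|x-Qx\|_{L^2(\mu_w)}\le2\eta$. Put $\varphi(x)=\langle\Pi^\perp x,Qx\rangle$. Then $|\varphi|_m\le C$, and
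\[
\mu_w(\|\Pi^\perp x\|^2)=\mu_w(\langle\Pi^\perp x,x\rangle)\le\mu_w(\varphi)+C\eta .
\]
Let $\Sigma=\mu(xx^\top)$. Since $\Pi^\perp\widehat\Sigma=0$, we have $\|\Pi^\perp\Sigma\Pi^\perp\|\le\delta$. Hence
\[
\mu(|\varphi|)\le L\,\big(\operatorname{tr}Q\Pi^\perp\Sigma\Pi^\perp Q\big)^{1/2}\le L\sqrt{H\delta}=L\eta d^{-m}.
\]
The weights $e^{-aw}$ in Lemma \ref{lem:extra} lie in $[1/e,e]$, so that lemma gives $|\mu_w(\varphi)|\le C\eta+C\|w\|_{m+1}^m$.
\end{proof}

From now on we consider two fitting instances, and mark the objects of the second with a hat.

\begin{lemma}[Transfer of tilted averages]\label{lem:transfer}
For all $w$, and all $\varphi$ with $\|\varphi\|_{m+1}\le1$,
\[
|\mu_w(\varphi)-\widehat\mu_w(\varphi)|+|\mu_w(f)-\widehat\mu_w(\widehat f)|\le C(t+\|w\|_{m+3})^{4k}.
\]
\end{lemma}

\begin{proof}
Let $r=t+\|w\|_{m+3}\le r_0$, and note that $\eta\le r^m$.

We first replace $w$ by $\widetilde w=w\circ\Pi$. The difference $u=w-\widetilde w$ satisfies $\|u\|_{m+3}\le2$ and $|u(x)|\le\|\Pi^\perp x\|$. By Lemma \ref{lem:span}, $|\mu_{w'}(u)|\le C(t+\|w'\|_{m+1})^{m/2}$ for all $w'$. Lemma \ref{lem:flow}, with $j=m+1$, $\psi=u$ and $v=\grad u$, gives $\mu_w(\|\grad u\|^2)\le Cr^{m/4}$. By Eq.~\eqref{eq:stab},
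\begin{equation}\label{eq:t1}
\Was(\mu_w,\mu_{\widetilde w})\le Cr^{m/8}=Cr^{4k}.
\end{equation}

Next we pass to $\F$. Choose a positive multiple $\lambda$ of $t$ with $\|w\|_{m+1}\le\lambda\le r$. Apply Lemma \ref{lem:net}, with $\nu=\mu_{\widetilde w}$ and $\nu'=\widehat\mu_{\widetilde w}$, to $\widetilde w/\lambda$ and to $\varphi\circ\Pi$. Call the resulting functions $w_*$ and $\varphi_*$. Eq.~\eqref{eq:stab} and Lemma \ref{lem:span} give
\begin{equation}\label{eq:t2}
\Was(\mu_{\widetilde w},\mu_{\lambda w_*})\le C\eta,\qquad
\mu_{\widetilde w}(|\varphi-\varphi_*|)\le Cr^{m/2}+C\eta .
\end{equation}
The functions $\varphi,\varphi_*,\bar f$ are $C$-Lipschitz, so Eqs.~\eqref{eq:t1} and \eqref{eq:t2} imply
\begin{equation}\label{eq:t3}
\mu_w(\varphi)=\mu_{\lambda w_*}(\varphi_*)+O(r^{4k}),\qquad \mu_w(f)=\mu_{\lambda w_*}(f)+O(r^{4k}).
\end{equation}
The same identities hold for the second instance, with the same $\lambda,w_*,\varphi_*$.

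Finally, apply Lemma \ref{lem:extra} to the right sides of Eq.~\eqref{eq:t3}, for both instances. For $0\le a<m$, the number $a\lambda$ is a multiple of $t$ in $[0,1]$. Thus each numerator and denominator in that lemma is the expectation of one of our statistics, and differs by at most $2\delta$ between the two instances. The denominators are at least $1/e$. The averages under $\mu_{\lambda w_*}$ and $\widehat\mu_{\lambda w_*}$ therefore differ by at most $Cr^m+Cd^m\delta\le Cr^m$.
\end{proof}

For $x\in\M$, let $\widehat x$ be a measurably chosen nearest point of $\widehat\M$. Let $\widehat\gamma_x$ be the gradient flow of $\widehat f$ on $\widehat\M$ started at $\widehat x$. Norms in $L^2(\mu)$ are taken with respect to $x$.

\begin{thm}[Fitting instances have close flows]\label{thm:generic}
Any two instances that satisfy Assumption \ref{ass:inst} and fit the same data satisfy
\[
\big\|\gamma_x^{(j)}(0)-\widehat\gamma_x^{(j)}(0)\big\|_{L^2(\mu)}\le Ct^{k+1-j},\qquad 0\le j\le k .
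\]
The same bound holds if $f$ and $\widehat f$ are replaced by the restrictions to $\M$ and $\widehat\M$ of any ambient function $g$ with $\|g\|_K\le L$.
\end{thm}

\begin{proof}
Let $F$ and $\widehat F$ be the extensions of $f$ and $\widehat f$ from (R1), and put $\psi=F-\widehat F$. Write $r=t+\|w\|_{m+3}$. By Lemma \ref{lem:transfer}, for all $w$,
\[
\mu_w(\psi)=\big(\mu_w(f)-\widehat\mu_w(\widehat f)\big)+\big(\widehat\mu_w(\widehat F)-\mu_w(\widehat F)\big)=O(r^{4k}),
\]
and hence also $\widehat\mu_w(\psi)=O(r^{4k})$.

The field $\nabla F$ is tangent to $\M$, and $\nabla\widehat F$ is tangent to $\widehat\M$. We apply Lemma \ref{lem:flow} with $j=m+3$ on each manifold, with its own field, and obtain
\[
\mu_w(\langle\nabla F,\nabla\psi\rangle)=O(r^{2k}),\qquad
\widehat\mu_w(\langle\nabla\widehat F,\nabla\psi\rangle)=O(r^{2k}).
\]
By Lemma \ref{lem:transfer}, we may replace $\widehat\mu_w$ by $\mu_w$ in the second estimate. Subtracting it from the first gives
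\begin{equation}\label{eq:gradclose}
\mu_w\big(\|\nabla F-\nabla\widehat F\|^2\big)\le Cr^{2k}\qquad\text{for all }w .
\end{equation}

To compare the starting points, take $\varphi=1-\widehat\chi+\widehat\chi\dist(\cdot,\widehat\M)^2$. This function vanishes on $\widehat\M$, satisfies $\|\varphi\|_{m+1}\le C$, and is at least $\dist(\cdot,\widehat\M)^2/(4L^2)$ on $\M$. Lemma \ref{lem:transfer} with $w=0$ gives $\|x-\widehat x\|_{L^2(\mu)}\le Ct^{2k}\le Ct^{k+1}$.

Now let $e(s)=\gamma_x(s)-\widehat\gamma_x(s)$, viewed as an element of $L^2(\mu;\R^D)$. Pointwise,
\[
\|e'(s)\|\le\|(\nabla F-\nabla\widehat F)(\gamma_x(s))\|+C\|e(s)\| .
\]
For $0\le s\le t$, Lemma \ref{lem:flow} shows that the law of $\gamma_x(s)$ is a tilt $\mu_{w_s}$ with $\|w_s\|_{m+3}\le Ct$. By Eq.~\eqref{eq:gradclose}, the first term on the right has $L^2$ norm at most $Ct^k$. Gronwall's inequality gives $\|e(s)\|_{L^2}\le Ct^{k+1}$ on $[0,t]$. Since $\|e^{(k+1)}\|\le C$, the Taylor polynomial of $e$ of degree $k$ obeys the same bound. Interpolating that polynomial at $0,t/k,\dots,t$ bounds its coefficients as claimed.

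The costs entered only through their regularity and the bound on $\mu_w(f)-\widehat\mu_w(\widehat f)$. For restrictions of $g$, that bound is Lemma \ref{lem:transfer} with $\varphi=g/L$.
\end{proof}

\subsection{Consequences for the Tilt Matching Algorithm}

\begin{thm}[Gradient flow from polynomially many samples]\label{thm:main}
Let Assumptions \ref{ass:inst} and \ref{ass:samples} hold, and let $0<\eps\le\frac12$ and $0<\alpha<1$. Suppose that
\[
n\ \ge\ d^{\,\eps^{-C}}\log(2/\alpha),\qquad C=C(k,L).
\]
Run Algorithm \ref{alg} with $t=c\eps$ and with $n_1$ as in Lemma \ref{lem:size}. With probability at least $1-\alpha$, it returns $(\widehat\M,\widehat f)$ such that
\begin{equation}\label{eq:main}
\big\|\gamma_x^{(j)}(0)-\widehat\gamma_x^{(j)}(0)\big\|_{L^2(\mu)}\le\eps,\qquad 0\le j\le k .
\end{equation}
In particular, $\|\grad_\M f(x)-\grad_{\widehat\M}\widehat f(\widehat x)\|_{L^2(\mu)}\le\eps$. On the same event, Eq.~\eqref{eq:main} holds for the flows on $\M$ and $\widehat\M$ of every ambient cost $g$ with $\|g\|_K\le L$.
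\end{thm}

\begin{proof}
On the event of Lemma \ref{lem:size}, the true instance fits, and the algorithm returns a fitting instance. Apply Theorem \ref{thm:generic} to this pair.
\end{proof}

The surrogate now supplies an explicit descent step from any starting point, namely
\[
\widehat R_x(s)\coloneqq\sum_{j=0}^k\frac{s^j}{j!}\,\widehat\gamma_x^{(j)}(0).
\]
Its error is governed by $\Lambda\coloneqq\sup_{x\in\M}\|\gamma_x^{(k+1)}(0)\|$. Since $\gamma_x'=-\nabla(f\circ\pi)(\gamma_x)$, this number is bounded in terms of $k$ and $[f]_{k+1}$ alone. The bounds on higher derivatives affect only the sample size.

\begin{corollary}[Tracking error]\label{cor:track}
Under the assumptions and on the event of Theorem \ref{thm:main}, for all $0\le s\le1$,
\[
\big\|\widehat R_x(s)-\gamma_x(s)\big\|_{L^2(\mu)}\le\frac{\Lambda s^{k+1}}{(k+1)!}+3\eps .
\]
\end{corollary}

\begin{proof}
The flow is autonomous, so $\|\gamma_x^{(k+1)}\|\le\Lambda$ at all times. Combine Taylor's theorem with Eq.~\eqref{eq:main} and $\sum_j1/j!<3$.
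\end{proof}

\begin{corollary}[Comparison with random search]\label{cor:quantile}
Under Assumption \ref{ass:inst}, let $\sigma^2=\mu(\|\grad f\|^2)$ and $0<s\le c\sigma^2$. With probability at least $1-e^{-c\sigma^4s^2d}$ over $x\sim\mu$, the feasible point $\gamma_x(s)$ approximated in Corollary \ref{cor:track} satisfies
\[
\mu\{x'\in\M\ :\ f(x')\le f(\gamma_x(s))\}\le e^{-c\sigma^4s^2d}.
\]
\end{corollary}

\begin{proof}
The function $h(x)=f(\gamma_x(s))$ is $C$-Lipschitz, and $\mu(h)\le\mu(f)-\sigma^2s+Cs^2\le\mu(f)-\sigma^2s/2$. By Lemma \ref{lem:BE}, each of the sets $\{h\ge\mu(f)-\sigma^2s/4\}$ and $\{f\le\mu(f)-\sigma^2s/4\}$ has measure at most $e^{-c\sigma^4s^2d}$.
\end{proof}

For fixed $\sigma>0$, the step thus lowers the cost by order $s$, and violates the constraint by $O(s^{k+1}+\eps)$. By the same concentration bound, the best of polynomially many samples improves on the mean cost by only $O(\sqrt{(\log n)/d})$.

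\section{Lower Bounds}

In this section we show that the error in Corollary \ref{cor:track} and the form of Theorem \ref{thm:main} are forced. All examples are graphs
\[
\M_g\coloneqq\{(z,g(z))\ :\ z\in\mathbb{S}^d\}\subset\R^{d+2}
\]
over the unit sphere, with $G$ the identity and exact cost values. If $\|g\|_{K+1}$ is bounded, then $\M_g$ is regular for an $L$ that does not depend on $d$ (Appendix \ref{app:examples}). Where $g$ depends only on $z_1$, the induced metric is $I+g'^2\xi\xi^\top$ with $\xi=e_1-z_1z$. There the cost $f=z_1$ has
\begin{equation}\label{eq:graphgrad}
\grad f=\frac{\big(e_1-z_1z,\ g'(z_1)(1-z_1^2)\big)}{1+g'(z_1)^2(1-z_1^2)} .
\end{equation}

\begin{thm}[Optimality of the tracking error]\label{thm:lower}
For each $k\ge1$ there are $a,\Lambda_0>0$ with the following property. For every $s\in(0,\frac14]$ there is an $L$ such that, for every $d\ge2$, there are two instances with $V=0$, the same known linear cost, and $\Lambda\le\Lambda_0$, for which the following holds. Let a possibly randomized method see $n\le e^{s^2d/32}/12$ samples and output a point $p$. Then on one of the two instances, with probability at least $\frac13$,
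\[
\|p-\gamma_{x_1}(s)\|\ \ge\ \dist\big(p,\{x\in\M:f(x)\le\mu(f)-s/2\}\big)\ \ge\ as^{k+1}.
\]
\end{thm}

\begin{proof}
Fix a smooth even function $\beta$ with $\beta(u)=0$ for $|u|\le\frac14$ and $\beta(u)=1$ for $|u|\ge\frac12$. Put $g(z)=as^{k+1}\beta(z_1/s)$. The two instances are $\M_{g}$ and $\M_{-g}$, with $f=z_1$ and uniform sampling. By symmetry $\mu(f)=0$.

The derivatives of $g$ up to order $k+1\ge2$ are at most $C_ka$, uniformly in $s$. So Eq.~\eqref{eq:graphgrad} bounds $\Lambda$ in terms of $k$ alone. The metric and the second fundamental form differ from those of the sphere by at most $C_ka$ in operator norm. For small $a$, the Gauss equation gives sectional curvature at least $\frac12$, and hence $\Ric/d\ge\frac14$. Thus Assumption \ref{ass:inst} holds for some $L=L(k,s)$. We also take $a$ small enough that $g'^2\le\frac1{10}$.

The law of $z$ is the same in both instances, and its density on the sphere is at most $2$. Couple the experiments by using the same points $z$ and the same internal randomness. By Eq.~\eqref{eq:cap}, with probability at least $1-4ne^{-s^2d/32}\ge\frac23$ all samples have $|z_1|\le s/4$. On this event the data, and so the outputs, coincide.

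While $|z_1|\le\frac13$, Eq.~\eqref{eq:graphgrad} shows that $z_1$ decreases along the flow at a rate between $\frac45$ and $1$. So on our event $\gamma_{x_1}(s)$ lies in $\{f\le-s/2\}$, which is the first inequality. On that set the last coordinate equals $as^{k+1}$ in one instance and $-as^{k+1}$ in the other. The common output therefore satisfies the second inequality for at least one of them, and one of the two probabilities is at least $\frac13$.
\end{proof}

\begin{rem}[The role of $L$]
In Theorem \ref{thm:lower}, $L$ depends on $s$. This matches Corollary \ref{cor:track}, whose error does not involve $L$. We do not determine the best power of $s$ when $L$ is fixed and $s\to0$. The sublevel sets above contain the minimizers, so the theorem also shows that a minimizer cannot in general be located from polynomially many samples.
\end{rem}

\begin{thm}[The curvature condition and the exponent]\label{thm:needed}
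Fix $k$, and let $L$ be large enough in terms of $k$. Consider estimators of the vector field $\grad f$, with the error measured in $L^2(\mu)$.
\begin{enumerate}
\item If Eq.~\eqref{eq:curv} is deleted from Assumption \ref{ass:inst}, then every estimator using $n\le e^{d/8}/2$ samples has expected squared error at least $\frac1{36}$ on some instance with a known linear cost.
\item Under Assumption \ref{ass:inst}, for every integer $p\geq1$ there are $\eps_p,c_p>0$ such that, for large $d$, every estimator using $n\le c_pd^p$ samples has error at least $\eps_p$ with probability at least $\frac12$ on some instance.
\end{enumerate}
\end{thm}

\begin{proof}
For the first claim, take a maximal $1$-separated set $q_1,\dots,q_N$ in $\mathbb{S}^d\cap\{z_1=0\}$. By Eq.~\eqref{eq:cap}, $N\ge e^{d/8}$. Let $\beta_i$ and $\widetilde\beta_i$ be fixed smooth functions of $\|z-q_i\|^2$ with values in $[0,1]$. The first equals $1$ within distance $\frac1{10}$ of $q_i$ and vanishes beyond $\frac15$. The second equals $1$ within $\frac15$ and vanishes beyond $\frac25$. For independent uniform signs $\omega_i$ and a constant $A$, put
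\[
V=-A\sum_i\beta_i,\qquad g=z_1\sum_i\omega_i\widetilde\beta_i,\qquad f=z_1 .
\]
The supports are disjoint, so all derivative bounds are independent of $d$. The law of $z$ does not depend on the signs, because $\|\grad g\|$ does not. The caps of radius $\frac15$ about the $q_i$ have equal mass. A spherical cap of radius $\frac1{10}$ has normalized volume at least $c_0^d$ for an absolute $c_0>0$, so for a large absolute $A$ these caps have total mass at least $\frac12$.

By Eq.~\eqref{eq:graphgrad}, on the $i$th cap the last coordinate of $\grad f$ is $\omega_i(1-z_1^2)/(2-z_1^2)$, which exceeds $\frac13$ in absolute value. Each sample reveals at most one sign, so at least half of the signs remain uniform given the data. The average squared error is at least $\frac12\cdot\frac12\cdot\frac19$.

For the second claim, take the sphere with uniform sampling, and
\[
f(z)=a\,d^{-1/2}\sum_{|I|=p}\omega_I\prod_{i\in I}z_i ,
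\]
with $N=\binom{d+1}{p}$ independent standard Gaussian coefficients. The multilinear form with coefficients $\omega_I$ has variance at most $1$ on unit vectors. By a union bound over a $\frac1{2p}$-net of the sphere in each argument, its norm is at most $C_p\sqrt d$ with probability $1-o(1)$. On that event $f$ is regular, if $a=a(p,k)$ is small.

The monomials are orthogonal spherical harmonics with eigenvalue $p(p+d-1)$ and a common squared norm $(1+o(1))d^{-p}$. Thus $\omega\mapsto\grad f$ is a multiple of an isometry, with $\|\grad f\|_{L^2}^2\ge c_p'a^2\|\omega\|^2/N$. Projecting an estimated field onto the range of this map does not increase its error, and gives an estimate $\widehat\omega$. Given $n\le N/2$ samples, $\omega$ is standard Gaussian on an affine subspace of dimension at least $N/2$. Among balls of equal radius the centered one has the largest Gaussian measure, so $\|\widehat\omega-\omega\|^2\ge N/4$ with probability $1-o(1)$. Averaging over the regular $f$ proves the claim.
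\end{proof}

\section{Conclusions}

For sufficiently smooth images of positively curved manifolds, the gradient of a cost and the first $k$ derivatives of its flow can be learned, at fixed accuracy, from a number of samples that is polynomial in $d$ and independent of $D$. This is enough to descend for a short time, into a region that the samples do not reach. When the bounds on the higher derivatives are large, the resulting error cannot be improved by more than a constant factor without exponentially many samples.

Several questions remain. The most important is to identify classes in which a fitting instance, or a substitute for it, can be found in polynomial time. The number $32k+5$ comes from repeated interpolation and is unlikely to be necessary. We also do not know whether a logarithmic Sobolev inequality can replace Eq.~\eqref{eq:curv}, or how much noise in the locations can be tolerated.

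\appendix

\section{Missing Proofs}

In this appendix $\pi$, $\II$ and $\Ric$ refer to $\Z$, and $\nu$ is the probability measure proportional to $e^{-dW}\mathrm{vol}_\Z$. Applying $\Lop_W$ to the coordinate functions gives the vector field
\[
b=\frac1d\sum_a\II(E_a,E_a)-\grad W ,
\]
where $(E_a)$ is an orthonormal tangent frame. By (R3) and Eq.~\eqref{eq:W}, $|b|_m\le C$.

\subsection{Proof of Lemma \ref{lem:poisson}}\label{app:poisson}

We lift $\Lop_W$ to jets of curves, and apply a maximum principle there.

\paragraph{Step 1 - the lifted operator.}
Fix $j\le m$. For a curve $\zeta$ in $\Z$, write $\zeta_i=\zeta^{(i)}(0)$, and call $(\zeta_0,\dots,\zeta_j)$ its jet. The jets form a manifold. It is a closed subset of Euclidean space, since it consists of the jets based on $\Z$ that are unchanged by composition with $\pi$. A function $h$ on $\Z$ defines functions $h^{(i)}=\partial_s^ih(\zeta(s))|_{s=0}$ of the jet.

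For each jet choose a curve $\zeta$ representing it, and a parallel orthonormal frame $E_a(s)$ along $\zeta$. Let $\zeta^{a,r}$ be the jet of $s\mapsto\exp_{\zeta(s)}(rE_a(s))$, and let $\zeta^{0,r}$ be the jet of $s\mapsto\exp_{\zeta(s)}(r\grad W(\zeta(s)))$. For a smooth function $\Phi$ of the jet, define, with derivatives taken at $r=0$,
\[
\A\Phi=\frac1d\sum_{a=1}^d\partial_r^2\Phi(\zeta^{a,r})-\partial_r\Phi(\zeta^{0,r}),\qquad
\Gamma(\Phi)=\frac1d\sum_{a=1}^d\big(\partial_r\Phi(\zeta^{a,r})\big)^2 .
\]
We use only three pointwise properties of the linear operator $\A$. It satisfies $\A\Phi\le0$ at a maximum of $\Phi$. It obeys the chain rule $\A(g\circ\Phi)=g'(\Phi)\A\Phi+g''(\Phi)\Gamma(\Phi)$. Finally, exchanging the derivatives in $r$ and $s$ gives
\begin{equation}\label{eq:intertwine}
\A h^{(i)}=(\Lop_Wh)^{(i)} .
\end{equation}

\paragraph{Step 2 - a Lyapunov function.}
Fix $1\le i\le j$. Put $Q_i=\max_{1\le l<i}\|\zeta_l\|^{i/l}$, with $Q_1=0$, and let $T=\D\pi(\zeta_0)\zeta_i$. Differentiate $\zeta=\pi(\zeta)$ and $b(\pi(\zeta))$, and differentiate $E_a'=\D^2\pi(\zeta)[\zeta',E_a]$ inductively. Every term that does not contain $\zeta_i$ is bounded by a product of norms $\|\zeta_l\|$ whose indices sum to $i$. Hence, at $s=0$,
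\[
\zeta_i=T+O(Q_i),\qquad b^{(i)}=\D b[T]+O(Q_i),\qquad E_a^{(i)}=\II(T,E_a)+O(Q_i).
\]
The field $\vec H=\sum_a\II(E_a,E_a)$ is normal, so $\langle T,\D\vec H[T]\rangle=-\langle\vec H,\II(T,T)\rangle$. The Gauss equation reads $\Ric(T,T)=\langle\vec H,\II(T,T)\rangle-\sum_a\|\II(T,E_a)\|^2$. Together they give
\[
\langle T,\D b[T]\rangle+\frac1d\sum_a\|\II(T,E_a)\|^2=-\Big(\frac1d\Ric+\Hess W\Big)(T,T)\le-\kappa\|T\|^2 .
\]
By Eq.~\eqref{eq:intertwine}, $\A\zeta_i=b^{(i)}$. The derivative of $\zeta_i$ along $\zeta^{a,r}$ is $E_a^{(i)}$. Therefore
\begin{align*}
\A\|\zeta_i\|^2&=2\langle\zeta_i,b^{(i)}\rangle+\frac2d\sum_a\|E_a^{(i)}\|^2\le-2\kappa\|\zeta_i\|^2+C\big(\|\zeta_i\|Q_i+Q_i^2\big),\\
\Gamma(\|\zeta_i\|^2)&=\frac4d\sum_a\langle\zeta_i,E_a^{(i)}\rangle^2\le C\|\zeta_i\|^2Q_i^2 .
\end{align*}
The second line uses that $T$ is orthogonal to $\II(T,E_a)$.

Let $q=2\cdot j!$ and $\Psi_i=\|\zeta_i\|^{q/i}$, which is a positive integer power of $\|\zeta_i\|^2$. The chain rule and Young's inequality give
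\[
\A\Psi_i\le-\kappa\Psi_i+C_1\sum_{l<i}\Psi_l
\]
for a constant $C_1$. Define $a_l=1+(2C_1/\kappa)\sum_{i>l}a_i$ for $l=j,j-1,\dots,1$, and put $\Psi=\sum_la_l\Psi_l$. Then $\A\Psi\le-\frac\kappa2\Psi$.

\paragraph{Step 3 - the maximum principle.}
Let $h_\tau=e^{\tau\Lop_W}h$ and $\Phi_\tau=(h_\tau^{(i)})^{q/i}$. The exponent is even, so Eq.~\eqref{eq:intertwine} and convexity give $(\partial_\tau-\A)\Phi_\tau\le0$. Replacing $\zeta(s)$ by $\zeta(\lambda s)$ multiplies both $\Phi_\tau$ and $\Psi$ by $\lambda^q$. Both vanish on constant jets, and $\{\Psi=1\}$ is compact. So on any interval $0\le\tau\le\tau_1$ the ratio $e^{\kappa\tau/4}\Phi_\tau/\Psi$ attains a maximum $B$.

Suppose that $B>0$ is attained at a time $\tau>0$. The function $e^{\kappa\tau/4}\Phi_\tau-B\Psi$ is nonpositive and vanishes at the maximizer. At that point,
\[
0\le(\partial_\tau-\A)\big(e^{\kappa\tau/4}\Phi_\tau-B\Psi\big)\le\frac\kappa4B\Psi-\frac\kappa2B\Psi<0,
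\]
a contradiction. So the maximum is attained at $\tau=0$, where the chain rule gives $B\le C[h]_j^{q/i}$.

The curves in (R2) have $\Psi\le C$. It follows that $[h_\tau]_j\le Ce^{-c\tau}[h]_j$. Since $\Z$ is connected, $u$ equals $\int_0^\infty(h_\tau-\nu(h))\,d\tau$ up to a constant, and the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

An admissible tilt is the image under $G$ of a measure $\nu$ whose potential satisfies Eq.~\eqref{eq:W}. We approximate $\nu$ by a discretized diffusion, with a number of steps that does not depend on $d$.

\paragraph{Step 1 - mixing.}
Take a minimizing geodesic in $\Z$ of length $\ell$, and let $\phi(s)=2\min\{s,\ell-s\}/\ell$. The second variation formula gives $\int\phi^2\Ric\le(d-1)\int\phi'^2$ along it. Integration by parts gives $\int\phi^2\Hess W\le2[W]_1$. Thus $\kappa\ell/3\le4/\ell+2[W]_1$, and the intrinsic diameter of $\Z$ is at most $C$. By Lemma \ref{lem:BE}, the diffusion $X_\tau$ with generator $\Lop_W$, started at a fixed point, satisfies
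\begin{equation}\label{eq:mix}
\Was(\mathrm{law}(X_T),\nu)\le Ce^{-\kappa T}.
\end{equation}

\paragraph{Step 2 - a Lipschitz equation driven by $d$ Brownian motions.}
Construct $X$ together with a parallel orthonormal frame $U_1,\dots,U_d$, as in \cite[Chapters 2 and 3]{Hsu}. In Stratonovich form,
\[
\mathrm{d}X=\sqrt{2/d}\,\sum_aU_a\circ\mathrm{d}B^a-\grad W\,\mathrm{d}\tau,\qquad \mathrm{d}U_l=\D^2\pi(X)[\circ\,\mathrm{d}X,U_l].
\]
In It\^o form this is
\begin{align*}
\mathrm{d}X&=\sqrt{2/d}\,\sum_aU_a\,\mathrm{d}B^a+b(X)\,\mathrm{d}\tau,\\
\mathrm{d}U_l&=\sqrt{2/d}\,\sum_a\D^2\pi(X)[U_a,U_l]\,\mathrm{d}B^a+\frac1d\sum_a\beta(X,U_a,U_l)\,\mathrm{d}\tau,
\end{align*}
where
\[
\beta(x,u,v)=\D^3\pi[u,u,v]+\D^2\pi[\D^2\pi[u,u],v]+\D^2\pi[u,\D^2\pi[u,v]]-\D^2\pi[\grad W,v].
\]
By (R1), the maps $b(x)$, $\D^2\pi(x)[u,v]$ and $\beta(x,u,v)$ are bounded by $C$ and are $C$-Lipschitz for the Euclidean distance, for $x\in\Z$ and $\|u\|,\|v\|\le1$.

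Give the state $\Xi=(X,U_1,\dots,U_d)$ the Hilbert norm $\|\Xi\|^2=\|X\|^2+\frac1d\sum_l\|U_l\|^2$, and write the system as $\mathrm{d}\Xi=\mathsf{a}(\Xi)\,\mathrm{d}\tau+\mathsf{s}(\Xi)\,\mathrm{d}B$. Measure $\mathsf{s}$ in the Hilbert--Schmidt norm. In $\|\mathsf{a}\|^2$ and $\|\mathsf{s}\|^2$, every sum over a frame index carries a factor $1/d$. By Jensen's inequality, $\mathsf{a}$ and $\mathsf{s}$ are therefore bounded by $C$ and $C$-Lipschitz on the frame bundle. Kirszbraun's theorem, followed by projection onto a ball, extends them to the whole state space with the same bounds.

\paragraph{Step 3 - discretization.}
For $N\ge T\ge1$ and $\theta=T/N$, consider the Euler scheme
\[
\Xi^{i+1}=\Xi^i+\theta\,\mathsf{a}(\Xi^i)+\sqrt\theta\,\mathsf{s}(\Xi^i)Z_i .
\]
Here $Z=(Z_0,\dots,Z_{N-1})\in\R^{Nd}$ consists of the normalized Brownian increments. Let $e(\tau)$ be the mean squared distance between the solution and the continuous-time interpolation of the scheme. It\^o's formula gives $e'\le Ce+C\theta$, and hence
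\begin{equation}\label{eq:euler}
\E\|\Xi_T-\Xi^N\|^2\le e^{CT}/N .
\end{equation}
Now run the scheme also with a standard Gaussian vector $\widetilde Z$ that has correlation $\rho$ with $Z$, coordinate by coordinate. Let $e_i$ be the mean squared distance between the two runs after $i$ steps. The noise terms are conditionally centered, so $e_{i+1}\le(1+C\theta)e_i+C\theta(1-\rho)$. Hence $e_N\le e^{CT}(1-\rho)$.

\paragraph{Step 4 - Hermite expansion.}
Let $Y=\bar G(X^N)$, where $X^N$ is the first component of $\Xi^N$ and $\bar G$ is the extension from (R1). Then $\|Y\|\le L$. By Eqs.~\eqref{eq:mix} and \eqref{eq:euler}, the law of $Y$ is within $Ce^{-\kappa T}+e^{CT}/\sqrt N$ of the given tilt in $\Was$.

Let $h$ be $1$-Lipschitz, and let $h_i$ be the component of $h(Y)$ of Hermite degree $i$. Then
\[
2\sum_i(1-\rho^i)\|h_i\|_{L^2}^2=\E\|h(Y(Z))-h(Y(\widetilde Z))\|^2\le e^{CT}(1-\rho).
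\]
With $\rho=1-1/N$ this gives $\sum_{i>N}\|h_i\|_{L^2}^2\le e^{CT}/N$. Take $T=C\log(1/\eta)$, and then $N=\lceil\eta^{-C'}\rceil$ with a sufficiently large constant $C'$. Both claims follow, with $\Hs$ the space of polynomials of degree at most $N$ in $Z$. Its dimension is at most $(Nd+1)^N\le d^{\,\eta^{-C}}$. \qed

\section{Background Materials and Additional Claims}

\subsection{Consequences of Positive Curvature}

We use the following standard results; see \cite[Chapters 5 and 9]{BGL} and \cite{OV}. The first combines the Bakry--\'Emery logarithmic Sobolev inequality with Talagrand's transport inequality.

\begin{lemma}[Bakry--\'Emery theory]\label{lem:BE}
Let $\Z$ be a closed connected manifold with $\frac1d\Ric+\Hess W\ge\kappa>0$, and let $\nu\propto e^{-dW}\mathrm{vol}$ be a probability measure. With respect to the geodesic distance:
\begin{enumerate}
\item Every probability measure $\nu'\propto e^{-dW'}\mathrm{vol}$ with smooth $W'$ satisfies $\Was(\nu',\nu)\le\kappa^{-1}\|\grad(W'-W)\|_{L^2(\nu')}$.
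\item Every $1$-Lipschitz $h$ satisfies $\nu\{h\ge\nu(h)+r\}\le e^{-\kappa dr^2/2}$ for $r>0$.
\item Running the diffusion with generator $\Lop_W$ for time $\tau$ contracts $\Was$ by the factor $e^{-\kappa\tau}$.
\end{enumerate}
\end{lemma}

The Euclidean distance is at most the geodesic distance, so the resulting upper bounds also hold for the Euclidean $\Was$. We also use the cap bound \cite[Lemma 2.2]{Ball}: for $z$ uniform on the unit sphere of $\R^p$,
\begin{equation}\label{eq:cap}
\mathbb{P}(z_1\ge r)\le e^{-pr^2/2},\qquad 0\le r<1 .
\end{equation}

\subsection{Regularity of the Examples}\label{app:examples}

\paragraph{Graphs over the sphere.}
In this paragraph, constants depend only on $K$ and $\|g\|_{K+1}$. The manifold $\M_g$ is the zero set of $\Theta(z,u)=(\|z\|^2-1,\ u-g(z))$. The first $K+1$ derivatives of $\Theta$ are bounded on a ball containing $\M_g$, and $\det(\D\Theta\,\D\Theta^\top)\ge4$ on $\M_g$. Taylor's theorem thus gives $\dist(x'-x,T_x\M_g)\le C\|x'-x\|^2$ for all $x,x'\in\M_g$. By Federer's criterion \cite[Theorem 4.18]{Fed}, the reach is at least $1/(2C)$. The point $x=\pi(y)$ and its multiplier $\lambda$ solve
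\[
x+\D\Theta(x)^\top\lambda=y,\qquad\Theta(x)=0 .
\]
For $y$ within a small constant distance of $\M_g$, the linearization of this system has a uniformly bounded inverse. Implicit differentiation then bounds $\D^i\pi$ for $i\le K$.

\paragraph{Stiefel manifolds.}
For $\{X\in\R^{q\times p}:X^\top X=I\}$ we have $\pi(X)=X(X^\top X)^{-1/2}$. The reach is $1$, and the derivatives of $\pi$ within distance $\frac12$ are bounded in terms of $p$ and their order. Moreover, $\II(\xi,\xi')=-X\,\mathrm{sym}(\xi^\top\xi')$ and $\sum_a\II(E_a,E_a)=-(q-\frac{p+1}2)X$. Since $\sum_a\|\xi^\top E_a\|_F^2\le p\|\xi\|_F^2$, the Gauss equation gives $\Ric\ge q-\frac{3p+1}2$. For $q\ge3p+1$ this is at least $q/2\ge d/(2p)$. So Eq.~\eqref{eq:curv} holds with $V=0$, and $L$ may be chosen in terms of $p$ and $k$ alone.

\end{document}
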